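\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sliding-mode bearing-based formation tracking without a common slope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sliding-mode formation tracking law of Vu and Trinh is decentralized, but all followers must share one constant, which is both their damping and the slope of their sliding surfaces. We ask what happens when each follower uses its own constant and satisfies the original gain condition individually. Each follower is assigned an explicit interval. If these intervals have a common point, tracking is global on every infinitesimally bearing rigid formation with at least two leaders and bidirectional sensing among followers. In particular, the slopes are arbitrary when the leaders' velocity is constant and there are no disturbances. For constant leader velocity and positive disturbance bounds, the test is exact as a formation-independent condition, apart from the case of touching intervals. Without disturbances, leader maneuvers alone can prevent convergence on some formations, under an arbitrarily small mismatch of slopes if the gains are near the original bound. In this setting we determine the gain needed to cover all formations up to an absolute factor. It is quadratic in the ratio of the slopes.
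\end{abstract}

\section{Introduction}
In bearing-based formation control, the target shape of a team is described by the directions between neighboring agents \cite{Oh2015}. If the target is infinitesimally bearing rigid, two leaders determine the positions of all other agents \cite{Zhao2016}, and the team can be steered by moving the leaders \cite{Zhao2017}.

A leader velocity that is unknown and time-varying is commonly rejected by signum terms, as in the consensus tracking laws of \cite{Cao2012}. With bearing-only sensing, finite-time tracking is known for acyclic formations \cite{Trinh2021}, and local practical tracking for Euler--Lagrange agents \cite{Song2026}. Distributed high-order sliding-mode observers offer another route when agents can communicate \cite{Aldana2026}. For double integrators with access to relative positions and velocities, Vu and Trinh \cite{Vu2021} gave a particularly simple law. Its gain condition involves neither the graph nor the shape. One constant appears in it twice, as the damping and as the slope of the sliding surface. Their proof needs this constant to be the same for all followers, so that it commutes with the bearing Laplacian.

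In this paper, we ask whether this agreement is necessary. The question arises as soon as different vehicles are mixed: a vehicle with linear drag supplies the damping term by itself, but with its own coefficient. Agent-dependent gains have been treated for continuous consensus protocols \cite{Andreasson2014,Mei2016}, and heterogeneous agents have been handled in signum-based tracking through auxiliary filters \cite{Ghapani2017}. We are not aware of a global, graph-independent result for the law of \cite{Vu2021} with unequal slopes.

We give three results. Theorem~\ref{thm:suff} proves global tracking whenever certain intervals, one for each follower, have a common point. It contains \cite[Theorem~1]{Vu2021} as the case of equal slopes. Theorem~\ref{thm:exact} shows that, for constant leader velocity and positive disturbance bounds, any gap between two intervals permits a periodic tracking error on some planar formation. Theorem~\ref{thm:leader} returns to the disturbance-free model of \cite{Vu2021}. It shows that the original gain condition is insufficient for every pair of distinct slopes, and that our gain rule is optimal up to an absolute factor. The exact threshold in that model is not determined.

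Several of our tools have known origins. The Lyapunov function is a time-domain form of a noncausal multiplier of O'Shea and Zames--Falb type \cite{OShea1967,Zames1968}. Certifying a heterogeneous network by local tests against one common object is an idea from \cite{Lestas2006,Pates2019}. The use of time shifts in Theorem~\ref{thm:exact} is inspired by the lossless S-procedure \cite{Megretski1993}, and the mechanism in Theorem~\ref{thm:leader} by the rectification of vibrations through dry friction \cite{Blekhman2000}. Our counterexamples are turned into formations by a unit-weight analogue of the synthesis theorems for spring networks \cite{Camar2003,Guevara2011}.

Section II states the problem, and Section III contains the results and their proofs. Numerical examples and conclusions follow in Sections IV and V. The Appendix constructs the formations.

Notations. The Euclidean norm, 1-norm and maximum norm are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\m{1}$ is the all-ones vector. For a unit vector $\m{g}$, let $\m{P}_{\m{g}}=\m{I}-\m{g}\m{g}^\top$. We set $\Sgn(s)=\{s/|s|\}$ for $s\ne0$ and $\Sgn(0)=[-1,1]$, and apply this map to vectors entrywise. Relations involving derivatives hold almost everywhere.

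\section{Problem formulation}
A team in $\mb{R}^d$, $d\ge2$, consists of a set $\mc{L}$ of at least two leaders and a set $\mc{F}$ of followers, with
\begin{align}
\dot{\m{p}}_i=\m{v}_c\quad(i\in\mc{L}),\qquad
\dot{\m{p}}_i=\m{v}_i,\quad \dot{\m{v}}_i=\m{u}_i+\m{w}_i\quad(i\in\mc{F}).
\end{align}
Here $\m{u}_i$ is the input and $\m{w}_i$ is a disturbance. The desired configuration $\m{p}^*(t)$ agrees with $\m{p}(t)$ on $\mc{L}$ and translates with velocity $\m{v}_c$. Its bearings $\m{g}_{ij}^*=(\m{p}_j^*-\m{p}_i^*)/\|\m{p}_j^*-\m{p}_i^*\|$ are constant. The neighbors of agent $i$ form the set $\mc{N}_i$.

\begin{Assumption}\label{as:rigid}
Sensing between followers is bidirectional. The desired formation, with the edges between leaders included, is infinitesimally bearing rigid: its only infinitesimal bearing-preserving motions are combinations of translations and scalings.
\end{Assumption}

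Let $\m{e}$ stack the followers' errors $\m{e}_i=\m{p}_i-\m{p}_i^*$. The follower block $\m{B}$ of the bearing Laplacian is the symmetric matrix defined by
\begin{align}\label{eq:form}
\m{e}^\top\m{B}\m{e}=\sum_{\{i,j\}}\|\m{P}_{\m{g}_{ij}^*}(\m{e}_i-\m{e}_j)\|^2,
\end{align}
where each adjacent pair is counted once and $\m{e}_i=\m{0}$ for leaders.

\begin{Lemma}[\cite{Zhao2016,Vu2021}]
Under Assumption~\ref{as:rigid}, $\m{B}$ is positive definite.
\end{Lemma}

\begin{Assumption}\label{as:signals}
The velocity $\m{v}_c$ is Lipschitz, the disturbances are measurable, and $\|\m{v}_c\|_\infty\le\delta_1$, $\|\dot{\m{v}}_c\|_\infty\le\delta_2$, $\|\m{w}_i\|_\infty\le\Delta_i$ for nonnegative constants $\delta_1,\delta_2,\Delta_i$.
\end{Assumption}

The model of \cite{Vu2021} has $\Delta_i=0$ and Euclidean bounds, which imply ours. In our counterexamples all these signals lie along one axis, so the choice of norm does not affect them.

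Follower $i$ applies
\begin{align}\label{eq:law}
\m{u}_i=-a_i\m{v}_i-k_i\,\text{sign}(\m{s}_i),\qquad
\m{s}_i=\sum_{j\in\mc{N}_i}\m{P}_{\m{g}_{ij}^*}\big(\m{v}_i-\m{v}_j+a_i(\m{p}_i-\m{p}_j)\big).
\end{align}
We call $(a_i,k_i,\Delta_i)$ its \emph{type}. A type $(a,k,\Delta)$ is \emph{admissible} if
\begin{align}\label{eq:adm}
a>0,\qquad k>a\delta_1+\delta_2+\Delta .
\end{align}
For identical types with $\Delta=0$, \eqref{eq:law} and \eqref{eq:adm} are the first law of \cite{Vu2021} and its gain condition.

We will work with the scalar coordinates $e_j$ of $\m{e}$. Each inherits the type of its follower, and $c_j$ denotes the matching coordinate of $\m{v}_c$. The closed loop is
\begin{equation}\label{eq:loop}
\begin{gathered}
\dot e_j=v_j-c_j,\qquad \dot v_j=-a_jv_j-k_j\sigma_j+w_j,\qquad \sigma_j\in\Sgn(s_j),\\
s_j=\dot\phi_j+a_j\phi_j,\qquad \m{\phi}=\m{B}\m{e}.
\end{gathered}
\end{equation}
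Since $\m{B}$ is invertible, this is exactly the Filippov inclusion \cite{Filippov1988}. Its solutions exist for all $t\ge0$ and satisfy
\begin{align}\label{eq:speed}
a_j|v_j(t)|\le k_j+\Delta_j+\big(a_j|v_j(0)|-k_j-\Delta_j\big)\exp(-a_jt).
\end{align}
In particular, $\dot{\m{e}}$ and $\ddot{\m{e}}$ are bounded.

\begin{Problem}
Given $\delta_1$ and $\delta_2$, decide which admissible types can be mixed, in the sense that $\m{e}\to\m{0}$ for every solution on every formation built from them under Assumptions~\ref{as:rigid}--\ref{as:signals}.
\end{Problem}

\section{Main results}
We first give a sufficient condition. We then study its necessity, once for disturbances and once for leader maneuvers.

\subsection{Tracking with unequal slopes}
\subsubsection{Proposed tuning rule}
To an admissible type, assign the open interval $\mc{I}=(\underline\lambda,\overline\lambda)$, where
\begin{align}\label{eq:interval}
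\underline\lambda=\frac{2a^2(\delta_2+\Delta)}{k-a\delta_1+\delta_2+\Delta},\qquad
\overline\lambda=\frac{a^2(2k-\delta_2)}{k+a\delta_1+\Delta}.
\end{align}
Condition \eqref{eq:adm} gives $0\le\underline\lambda<a^2<\overline\lambda$. The proposed rule is
\begin{align}\label{eq:rule}
\bigcap_{i\in\mc{F}}\mc{I}_i\ne\emptyset .
\end{align}
It holds automatically for equal slopes.

\subsubsection{Stability analysis}
\begin{Lemma}\label{lem:local}
Fix a coordinate of \eqref{eq:loop} and omit its index. For constants $\mu,\nu\in\mb{R}$ and $\beta\ge0$,
\begin{multline}\label{eq:local}
\dot\phi\ddot e+\mu a^2\phi\dot e+\frac{d}{dt}\big[a\phi(v-\nu c)+\beta|\phi|\big]\\
\le-(k-\beta)|s|+s(w-\dot c-\nu ac)+a(\phi\Gamma-\beta|\phi|),
\end{multline}
where $\Gamma=(1-\nu)\dot c+(\mu-1)av+(\nu-\mu)ac$.
\end{Lemma}
\begin{proof}
Substituting $\dot\phi=s-a\phi$ and $\dot e=v-c$ gives
\[
\dot\phi\ddot e+\mu a^2\phi\dot e+\frac{d}{dt}\big[a\phi(v-\nu c)\big]
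=s(\dot v+av-\dot c-\nu ac)+a\phi\Gamma .
\]
Now use $s(\dot v+av)=-k|s|+sw$ and $\frac{d}{dt}|\phi|\le|s|-a|\phi|$.
\end{proof}

\begin{Theorem}\label{thm:suff}
Let Assumptions~\ref{as:rigid}--\ref{as:signals} hold, and let the types be admissible and satisfy \eqref{eq:rule}. Then every solution of \eqref{eq:loop} has $\m{s}\equiv\m{0}$ after a finite time. From then on, $\m{e}$ and $\dot{\m{e}}$ decay exponentially with rate at least $\min_i a_i$. In particular, $\m{g}_{ij}\to\m{g}_{ij}^*$ and $\m{v}_i-\m{v}_c\to\m{0}$.
\end{Theorem}
\begin{proof}
Take $\lambda>0$ in the intersection \eqref{eq:rule}. For each coordinate, put $\mu=\lambda/a^2$ and $\nu=\min\{\mu,1\}$. Then $\Gamma=(\mu-1)a(v-c)$ if $\mu\ge1$, and $\Gamma=(1-\mu)(\dot c-av)$ if $\mu<1$. By \eqref{eq:speed},
\[
\operatorname*{ess\,lim\,sup}_{t\to\infty}|\Gamma|\le\Gamma_0:=
\begin{cases}(\mu-1)(k+\Delta+a\delta_1),&\mu\ge1,\\ (1-\mu)(k+\Delta+\delta_2),&\mu<1.\end{cases}
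\]
The inequality
\[
\Gamma_0<k-\Delta-\delta_2-\nu a\delta_1
\]
is equivalent to $\lambda<\overline\lambda$ in the first case and to $\lambda>\underline\lambda$ in the second. Hence it holds, and we choose $\beta$ strictly between its two sides. Consider
\[
V=\frac12\dot{\m{e}}^\top\m{B}\dot{\m{e}}+\frac\lambda2\m{e}^\top\m{B}\m{e}
+\sum_j\big[a_j\phi_j(v_j-\nu_jc_j)+\beta_j|\phi_j|\big].
\]
Its derivative is the sum of the left sides of \eqref{eq:local}. Thus $\dot V\le-\xi\|\m{s}\|_1$ for some $\xi>0$ and all large $t$. The velocities are bounded, so the sum in $V$ is $O(\|\m{e}\|)$ and $V$ is bounded below. It follows that $\|\m{s}\|_1$ is integrable. As $\dot{\m{s}}$ is bounded, $\m{s}\to\m{0}$. The equations $\dot\phi_j+a_j\phi_j=s_j$ then give $\m{\phi},\dot{\m{\phi}}\to\m{0}$, and therefore $\m{e},\dot{\m{e}}\to\m{0}$.

The last step follows \cite[Lemma~2]{Vu2021}. With $\m{\Lambda}=\text{diag}(a_j)$ and $\m{K}=\text{diag}(k_j)$,
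\[
\m{B}^{-1}\dot{\m{s}}=-\m{K}\m{\sigma}+\m{w}-\dot{\m{c}}-\m{\Lambda}\m{c}
+(\m{B}^{-1}\m{\Lambda}\m{B}-\m{\Lambda})\dot{\m{e}} .
\]
The last term tends to zero. By \eqref{eq:adm}, the function $V_1=\m{s}^\top\m{B}^{-1}\m{s}$ eventually satisfies $\dot V_1\le-\xi_1\sqrt{V_1}$ with $\xi_1>0$. So $\m{s}$ vanishes after a finite time, and afterwards $\dot\phi_j=-a_j\phi_j$.
\end{proof}

\begin{Corollary}\label{cor:rule}
Under Assumptions~\ref{as:rigid}--\ref{as:signals}, let $0<a_0\le\min_i a_i$. The conclusions of Theorem~\ref{thm:suff} hold if
\begin{align}\label{eq:gain}
k_i>a_i\delta_1+\Big(\frac{2a_i^2}{a_0^2}-1\Big)(\delta_2+\Delta_i),\qquad i\in\mc{F}.
\end{align}
If $\delta_2=0$ and all $\Delta_i=0$, they hold for arbitrary positive slopes and $k_i>a_i\delta_1$.
\end{Corollary}
\begin{proof}
Condition \eqref{eq:gain} implies \eqref{eq:adm} and $\underline\lambda_i<a_0^2\le a_i^2<\overline\lambda_i$.
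\end{proof}

\begin{Remark}
The proof uses only that $\m{B}$ is symmetric and positive definite, so it also covers consensus tracking with a grounded undirected Laplacian. It applies as well to the desired-position estimator in the second law of \cite{Vu2021}, which has the form \eqref{eq:loop}.
\end{Remark}

\subsection{Necessity with disturbances}
\subsubsection{From matrices to formations}
By the \emph{model system} of a symmetric positive definite matrix $\m{A}\in\mb{R}^{N\times N}$, $N\ge2$, we mean \eqref{eq:loop} with $\m{A}$ in place of $\m{B}$ and all $c_j$ equal to one signal $c$. Its types are admissible and its signals obey the bounds of Assumption~\ref{as:signals}.

\begin{Lemma}\label{lem:lift}
Let $\m{e}$ solve a model system. There are a planar formation satisfying Assumption~\ref{as:rigid}, with two leaders and $N^2+2N$ followers, and a constant matrix $\m{C}$ such that $(\m{e},\m{C}\m{e})$ solves \eqref{eq:loop}. The followers have types occurring in the model system, $\m{v}_c=[c,0]^\top$, and the added coordinates have no disturbance.
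\end{Lemma}
\begin{proof}
Use Lemma~\ref{lem:grid} in the Appendix. Give the $N$ marked followers the types of the model system, and give all others any of those types. For the error $(\m{e},\m{C}\m{e})$, the marked coordinates have the sliding variables of the model system multiplied by $\eta^2$. They therefore satisfy \eqref{eq:loop}.

Every other coordinate has $s_j\equiv0$, so it satisfies \eqref{eq:loop} provided $|\dot v_j+a_jv_j|\le k_j$. We have
\[
|\dot v_j+a_jv_j|\le\delta_2+a_j\delta_1+\|\m{C}\|_\infty\big(\|\ddot{\m{e}}\|_\infty+a_j\|\dot{\m{e}}\|_\infty\big).
\]
By \eqref{eq:adm} and \eqref{eq:speed}, this is less than $k_j$ when $\|\m{C}\|_\infty$ is small enough.
\end{proof}

The errors constructed below are bounded. Enlarging the desired formation, which leaves $\m{B}$ unchanged, thus rules out collisions. For bounded errors, $\m{g}_{ij}\to\m{g}^*_{ij}$ on all edges would imply $\m{e}\to\m{0}$ by \eqref{eq:form}. So in these examples the bearings also fail to converge to their targets.

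\subsubsection{Periodic tracking errors}
From now on we consider two types, labeled $L$ and $H$ for low and high slope.

\begin{Theorem}\label{thm:exact}
Let $\delta_2=0$. Let two admissible types satisfy $\Delta_L,\Delta_H>0$ and $\overline\lambda_L<\underline\lambda_H$. Then there is a planar formation satisfying Assumption~\ref{as:rigid}, with two leaders and followers of these types, that has a nonzero periodic error under a constant leader velocity and periodic disturbances satisfying Assumption~\ref{as:signals}.
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:lift}, it is enough to find a model system. Take $c\equiv-\delta_1$, and for each type put
\[
\ell=k-a\delta_1-\Delta,\qquad \ell^+=k-a\delta_1+\Delta,\qquad \ell^-=k+a\delta_1+\Delta .
\]
Then $0<\ell<\ell^+$, $\overline\lambda=a^2(1+\ell/\ell^-)$ and $\underline\lambda=a^2(1-\ell/\ell^+)$. With $f_j=-(\ddot e_j+a_j\dot e_j)$, the dynamics read $f_j=k_j\sigma_j-w_j-a_j\delta_1$. A smooth periodic $\m{e}$ is a solution for suitable periodic disturbances if
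\begin{align}\label{eq:feasible}
s_j\ge0,\qquad -\ell_j^-\le f_j\le\ell_j^+,\qquad f_j\ge\ell_j\ \text{ whenever }s_j>0 .
\end{align}
Indeed, take $\sigma_j=1$ where $s_j>0$ and $\sigma_j=(f_j+a_j\delta_1)/(k_j+\Delta_j)$ elsewhere. In both cases the resulting $w_j$ satisfies $|w_j|\le\Delta_j$.

\emph{Step 1: a scalar profile.}
Fix $\lambda\in(\overline\lambda_L,\underline\lambda_H)$, so that $a_L^2<\lambda<a_H^2$. We find a trigonometric polynomial $F$ of zero mean and constants $\kappa_L,\kappa_H>0$ such that $R_L=a_L^2F-F''$ and $R_H=F''-a_H^2F$ satisfy
\begin{align}\label{eq:R}
-\ell_\alpha^-<\kappa_\alpha R_\alpha(t)<\ell_\alpha^+\ \text{ for all }t,\qquad
\kappa_\alpha R_\alpha(0)>\ell_\alpha,\qquad \alpha\in\{L,H\}.
\end{align}
Let $b:\mb{R}\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. For large $T$, extend $F_0(t)=b(t/\sqrt T)$ and $F_1(t)=b(T^2t)$ periodically from $[-T/2,T/2]$. Then $0\le F_1\le F_0\le1$ and $F_1(0)=1$. Denote means by bars, and let $F_2$ be the zero-mean periodic solution of $-F_2''=\lambda(F_1-\bar F_1)$. The integral of $|F_2''|$ over a period is $O(T^{-2})$, so $F_2=O(1/T)$. For $F=\bar F_0-F_0+F_2$ we obtain, uniformly as $T\to\infty$,
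\[
R_L=\lambda F_1-a_L^2F_0+o(1),\qquad R_H=a_H^2F_0-\lambda F_1+o(1).
\]
The first main term lies in $[-a_L^2,\lambda-a_L^2]$ and equals $\lambda-a_L^2$ at $0$. The second lies in $[0,a_H^2]$ and equals $a_H^2-\lambda$ at $0$. Choose $\kappa_L$ slightly above $\ell_L/(\lambda-a_L^2)$ and $\kappa_H$ slightly above $\ell_H/(a_H^2-\lambda)$. The inequalities $\ell_L<\ell_L^+$, $\lambda>\overline\lambda_L$ and $\lambda<\underline\lambda_H$ give, respectively,
\[
\kappa_L(\lambda-a_L^2)<\ell_L^+,\qquad \kappa_La_L^2<\ell_L^-,\qquad \kappa_Ha_H^2<\ell_H^+ .
\]
Hence \eqref{eq:R} holds for large $T$. It persists when $F$ is replaced by a sufficiently long Fourier sum.

\emph{Step 2: finitely many coordinates.}
Since $F$ is a trigonometric polynomial of zero mean, we can write $F(t-t')=-\m{\Phi}(t)^\top\dot{\m{q}}(t')$ with smooth $T$-periodic curves $\m{\Phi},\m{q}$ in a finite-dimensional space. Put $\m{\Phi}_L=\m{\Phi}$, $\m{\Phi}_H=-\m{\Phi}$ and
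\[
\m{S}_\alpha=\dot{\m{\Phi}}_\alpha+a_\alpha\m{\Phi}_\alpha,\qquad
\m{W}_\alpha=-(\ddot{\m{q}}+a_\alpha\dot{\m{q}}).
\]
Applying $(\partial_t+a_\alpha)(\partial_{t'}+a_\alpha)$ to $F(t-t')$ shows that $\m{S}_\alpha(t)^\top\m{W}_\alpha(t')=R_\alpha(t-t')$.

Fix $\alpha$ and $t_0$. By \eqref{eq:R}, there are a compact neighborhood $J$ of $t_0$ and a small simplex containing $\kappa_\alpha\m{S}_\alpha(J)$ in its interior, whose vertices $\m{E}_j$ satisfy
\begin{align}\label{eq:vertex}
-\ell_\alpha^-<\m{E}_j^\top\m{W}_\alpha(t)<\ell_\alpha^+\ \text{ for all }t,\qquad
\m{E}_j^\top\m{W}_\alpha(t)>\ell_\alpha\ \text{ for }t\in J .
\end{align}
Cover $\mb{R}/T\mb{Z}$ by the interiors of finitely many such $J$, and take a smooth subordinate partition of unity. Introduce one coordinate of type $\alpha$ for each vertex of each simplex, and let $\mc{J}_\alpha$ be the set of these coordinates.

For small $\eps>0$ and $t\in J$, the point $\kappa_\alpha(\m{S}_\alpha+\frac\eps2(\dot{\m{q}}+a_\alpha\m{q}))$ still lies in the simplex. Multiply its barycentric coordinates by the partition of unity and divide by $\kappa_\alpha$. This gives smooth periodic functions $s_j\ge0$, affine in $\eps$ and supported in the corresponding $J$, with
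\begin{align}\label{eq:split}
\sum_{j\in\mc{J}_\alpha}s_j\m{E}_j=\m{S}_\alpha+\frac\eps2(\dot{\m{q}}+a_\alpha\m{q}),\qquad
\sum_{j\in\mc{J}_\alpha}s_j=\frac1{\kappa_\alpha}.
\end{align}

\emph{Step 3: the matrix.}
Let $\phi_j$ be the periodic solution of $\dot\phi_j+a_j\phi_j=s_j$. Periodic solutions of these equations are unique, so \eqref{eq:split} yields $\sum_{j\in\mc{J}_\alpha}\phi_j\m{E}_j=\m{\Phi}_\alpha+\frac\eps2\m{q}$. Let $\m{E}$ be the matrix with rows $\m{E}_j^\top$. Adding the two identities gives $\m{E}^\top\m{\phi}=\eps\m{q}$. Define
\[
\m{A}=(\eps^{-1}\m{E}\m{E}^\top+\eps\m{I})^{-1},\qquad
\m{e}=\m{A}^{-1}\m{\phi}=\m{E}\m{q}+\eps\m{\phi}.
\]
The matrix $\m{A}$ is symmetric and positive definite, and the $s_j$ are the sliding variables of $\m{e}$. As $\eps\to0$, $\m{\phi}$ stays bounded in $C^2$. Thus $f_j=\m{E}_j^\top\m{W}_\alpha+O(\eps)$ for $j\in\mc{J}_\alpha$, and \eqref{eq:vertex} implies \eqref{eq:feasible} for small $\eps$. By \eqref{eq:split}, $\m{s}$ never vanishes, so the solution is nonzero.
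\end{proof}

For $\delta_2=0$ and positive disturbance bounds, Theorems~\ref{thm:suff} and~\ref{thm:exact} settle Problem~1 up to a boundary case. A finite set of admissible types can be mixed if $\max\underline\lambda<\min\overline\lambda$, and cannot be mixed if $\max\underline\lambda>\min\overline\lambda$.

\subsection{Necessity without disturbances}
In this subsection $\Delta_L=\Delta_H=0$, $\delta_1,\delta_2>0$ and $a_L<a_H$. The leaders' velocity is now the only available signal. We use small, rapid variations of this velocity to sustain a large, slow oscillation of the followers.

\subsubsection{An oscillation criterion}
Put $U_\alpha=k_\alpha/a_\alpha>\delta_1$. Let $\m{e}=(\m{x},\m{y})\in\mb{R}^m\times\mb{R}^m$, where $\m{x}$ has type $L$ and $\m{y}$ has type $H$. We use two settings:
\[
m=1,\quad \m{\chi}=1,\quad |c_0|<\delta_1,\qquad\text{or}\qquad m=2,\quad \m{\chi}=[1,-1]^\top,\quad c_0=0 .
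\]
Given $\m{G}\in\mb{R}^{m\times m}$, a positive diagonal matrix $\m{D}$ and $\eps>0$, define a positive definite $\m{A}$ by
\[
\m{e}^\top\m{A}\m{e}=\m{r}^\top\m{D}\m{r}+\eps\|\m{y}\|^2,\qquad \m{r}=\m{x}+\m{G}\m{y}.
\]
Write $\m{z}=\eps\m{y}$, $\m{\rho}=\dot{\m{r}}+a_L\m{r}$ and $\m{b}=\m{1}+\m{G}\m{1}$. In the model system, $\m{\phi}_x=\m{D}\m{r}$, $\m{\phi}_y=\m{G}^\top\m{D}\m{r}+\m{z}$, $\m{s}_x=\m{D}\m{\rho}$, and
\begin{align}
\m{s}_y&=\m{G}^\top\m{D}\big(\m{\rho}+(a_H-a_L)\m{r}\big)+a_H\m{z}+\dot{\m{z}},\label{eq:sy}\\
\dot{\m{\rho}}&\in-k_L\Sgn(\m{\rho})+\m{G}(\dot{\m{v}}_y+a_L\m{v}_y)-(\dot c+a_Lc)\m{b}.\label{eq:rho}
\end{align}
When $c=c_0$, the velocities
\[
\m{v}_y^*=-U_H\m{\chi},\qquad \m{v}_x^*=c_0\m{b}+U_H\m{G}\m{\chi}
\]
give $\dot{\m{r}}=\m{0}$. Finally, let $\omega(\tau)$ be periodic and piecewise constant, with zero mean and $\max|\omega|<\delta_2$. Let $\m{\psi}$ solve
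\begin{align}\label{eq:fast}
\m{\psi}'\in-k_L\Sgn(\m{\psi})+\omega\m{b}-a_L\m{v}_x^*,\qquad \m{\psi}(0)=\m{0}.
\end{align}
The solution is unique because $\Sgn$ is monotone.

\begin{Lemma}\label{lem:pump}
Suppose that $\|\m{v}_x^*\|_\infty<U_L$ and that the first period of $\omega$ ends with an interval on which $\omega=0$ and $\m{\psi}=\m{0}$. Then $\m{\psi}$ is periodic. Let $\bar{\m{\psi}}$ be its mean, and set
\[
\theta_0=\max_{j,\tau}\big(-\chi_j[\m{G}^\top\m{D}\m{\psi}(\tau)]_j\big)\ge0,\qquad
\theta_1=\frac{a_H-a_L}{a_L}\min_j\chi_j[\m{G}^\top\m{D}\bar{\m{\psi}}]_j .
\]
If $\theta_1>2\theta_0$, then for some $\eps>0$ and some $c$ with $|c|\le\delta_1$, $|\dot c|\le\delta_2$, the model system has a bounded solution with $\m{e}\not\to\m{0}$.
\end{Lemma}
\begin{proof}
We choose a small $h>0$ first and $\eps\le h^3$ afterwards. Put $\zeta=h\theta_1/(2a_H)$. Let $\mc{K}$ be the set of states $(\m{e},\m{v},c)$ with
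\[
|v_j|\le U_j,\qquad |c|\le\delta_1,\qquad \|\m{r}\|\le1,\qquad \|\m{z}-\zeta\m{\chi}\|_\infty\le h^2 .
\]
The bounds on $v_j$ persist by \eqref{eq:speed}. Hence $\dot{\m{e}}$ and $\ddot{\m{e}}$ are bounded independently of $h$ and $\eps$, and $\dot{\m{z}}=O(\eps)$.

We show that every state of $\mc{K}$ can be steered into $-\mc{K}$ within a uniformly bounded time. The system is odd, so the transfer can be repeated indefinitely. The two sets are bounded and have positive distance from each other and from $\{\m{e}=\m{0}\}$, so this proves the lemma.

\emph{Step 1: constant leader velocity.}
Bring $c$ to $c_0$ within time $2\delta_1/\delta_2$ and hold it there. Let $Q_j=k_j|\phi_j|+a_j\phi_jv_j\ge0$. Lemma~\ref{lem:local} with $\mu=\nu=0$ and $\beta=k_j$ gives $\dot\phi_j\ddot e_j+\dot Q_j\le-a_jQ_j$. Moreover,
\[
\m{r}^\top\m{D}\dot{\m{r}}=\m{\phi}^\top(\m{v}-\m{v}^*)-\m{z}^\top(\m{v}_y-\m{v}_y^*),\qquad
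\phi_j(v_j-v_j^*)\le\frac{Q_j}{a_j}-(U_j-|v_j^*|)|\phi_j| .
\]
Since $a_L\le a_j$, the nonnegative function $W=\frac12\dot{\m{e}}^\top\m{A}\dot{\m{e}}+\frac12a_L^2\m{r}^\top\m{D}\m{r}+\sum_jQ_j$ satisfies
\[
\dot W\le-a_L^2\Big[(U_L-\|\m{v}_x^*\|_\infty)\|\m{D}\m{r}\|_1+\m{z}^\top(\m{v}_y-\m{v}_y^*)\Big].
\]
While $\chi_jz_j\ge\zeta/2$ for all $j$, the bounds on the velocities give $\m{z}^\top(\m{v}_y-\m{v}_y^*)\ge\frac\zeta2\|\m{v}_y-\m{v}_y^*\|_1$. The initial value of $W$ is bounded independently of $\eps$. During this time, therefore,
\[
\int\big(\|\m{r}\|+\|\m{v}_y-\m{v}_y^*\|\big)\,dt\le C(h).
\]
Among $T_0$ consecutive unit intervals, one contributes at most $C(h)/T_0$. Since $\ddot{\m{r}}$ and $\dot{\m{v}}_y$ are bounded, $\m{r}$, $\dot{\m{r}}$ and $\m{v}_y-\m{v}_y^*$ are uniformly small on that interval when $T_0$ is large. So for some $T_0=T_0(h)$, independent of $\eps$, there is an instant within time $T_0$ at which
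\begin{align}\label{eq:near}
\|\m{r}\|+\|\dot{\m{r}}\|+\|\m{v}_y-\m{v}_y^*\|\le h^2 .
\end{align}
Choose $\eps$ so small that $\m{z}$ moves by at most $h^2$ in time $2\delta_1/\delta_2+T_0+1/h$. For small $h$, this ensures $\chi_jz_j\ge\zeta/2$ throughout the step. Restart the clock at the instant \eqref{eq:near}.

\emph{Step 2: vibrating leader velocity.}
Choose $T>0$ and $\bar c$ such that
\begin{align}\label{eq:aim}
\m{z}(0)-\eps T(U_H\m{\chi}+\bar c\m{1})=-\zeta\m{\chi}.
\end{align}
For $m=1$, take $\bar c=c_0$. For $m=2$, \eqref{eq:aim} determines both numbers, and $\bar c=O(h)$ because $\|\m{z}(0)-\zeta\m{\chi}\|_\infty\le2h^2$. Let $\Omega$ be the zero-mean primitive of $\omega$, and on $[0,T]$ set
\[
c(t)=\bar c-h\Omega(t/h)+\big(c_0-\bar c+h\Omega(0)\big)\exp(-t).
\]
Then $c(0)=c_0$, $c=c_0+O(h)$ and $\dot c=-\omega(t/h)+O(h)$. The required bounds on $c$ hold for small $h$.

We solve the system with $\m{\sigma}_y=\m{\chi}$ imposed, and check afterwards that this agrees with the sign of $\m{s}_y$. All estimates below are uniform on $[0,T]$. The difference $\m{v}_y-\m{v}_y^*$ decays exponentially from a value of order $h^2$. Consequently,
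\begin{align}\label{eq:z}
\m{z}(t)=\m{z}(0)-\eps t(U_H\m{\chi}+\bar c\m{1})+O(\eps).
\end{align}
By \eqref{eq:rho} and \eqref{eq:near}, the function $\m{\rho}(h\tau)/h$ solves \eqref{eq:fast} with errors $O(h)$ in the forcing and the initial value. By monotonicity, it stays within $O(h)$ of $\m{\psi}$ for one period. On the final interval of the period, each entry of the forcing is smaller than $k_L$ in modulus by a fixed margin. Hence $\m{\rho}$ is exactly zero at the end of the period, and the errors do not accumulate. Solving $\dot{\m{r}}+a_L\m{r}=\m{\rho}$, and using that $\m{\psi}-\bar{\m{\psi}}$ has a bounded primitive, we get
\[
\m{\rho}(t)=h\m{\psi}(t/h)+O(h^2),\qquad
\m{r}(t)=\frac{h}{a_L}\big(1-\exp(-a_Lt)\big)\bar{\m{\psi}}+O(h^2).
\]
Substitution in \eqref{eq:sy} yields
\[
\chi_js_{y,j}\ge h\big[\theta_1(1-\exp(-a_Lt))-\theta_0\big]+a_H\chi_jz_j-O(h^2).
\]
For $t\le1/h$, we have $a_H\chi_jz_j\ge h\theta_1/2-O(h^2)$. For $t\ge1/h$, the exponential is $O(h)$, and \eqref{eq:aim}--\eqref{eq:z} give $a_H\chi_jz_j\ge-h\theta_1/2-O(h^2)$. In both cases
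\[
\chi_js_{y,j}\ge h(\theta_1/2-\theta_0)-O(h^2)>0 .
\]
So the trajectory solves the model system. At time $T$ we have $\m{r}=O(h)$ and $\m{z}=-\zeta\m{\chi}+O(\eps)$, and the state lies in $-\mc{K}$.
\end{proof}

\subsubsection{Failure under leader maneuvers}
\begin{Theorem}\label{thm:leader}
Let $\delta_1,\delta_2>0$, and consider two admissible types with $\Delta_L=\Delta_H=0$ and $a_L<a_H$. Suppose that
\[
\text{(i)}\quad\frac{a_H\delta_2}{k_H-a_H\delta_1}>\frac{a_L(2k_L-\delta_2)}{k_L+a_L\delta_1}
\qquad\text{or}\qquad
\text{(ii)}\quad\frac{a_H}{a_L}\ge16\sqrt{\frac{k_H}{\delta_2}} .
\]
Then there are a planar formation with two leaders and followers of these types, and a leader velocity, satisfying Assumptions~\ref{as:rigid}--\ref{as:signals}, for which a bounded error $\m{e}$ does not tend to zero. Eight followers suffice in case (i), and 24 in case (ii).
\end{Theorem}
\begin{proof}
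We verify the hypotheses of Lemma~\ref{lem:pump} and then apply Lemma~\ref{lem:lift} with $N=2m$.

(i) Take $m=1$ and $D=1$, so that $b=1+G$ and $v_x^*=c_0+G(U_H+c_0)$. At the limiting values
\[
c_0=-\delta_1,\qquad \delta=\delta_2,\qquad G=\frac{U_L+\delta_1}{U_H-\delta_1},
\]
we have $v_x^*=U_L$, and (i) is equivalent to $\delta b>2k_L$. Hence there are nearby values with $|c_0|<\delta_1$, $0<\delta<\delta_2$ and $G>0$ such that
\[
0<v_x^*<U_L,\qquad \delta b-a_Lv_x^*>k_L .
\]
Choose $n\ge1$ with $\delta b/n+a_Lv_x^*<k_L$. Let $\omega$ equal $\delta$ for one time unit, $-\delta/n$ for $n$ units, and then $0$ for a sufficiently long time. The solution $\psi$ increases on the first interval, then decreases to zero and stays there. Thus $\theta_0=0<\theta_1$.

(ii) Take $m=2$ and $\delta=0.99\,\delta_2$. Define $\m{G}$ through $\m{G}\m{1}=\m{b}-\m{1}$ and $\m{G}\m{\chi}=\m{v}_x^*/U_H$, with
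\[
\m{b}=\frac{k_L}{\delta}\begin{bmatrix}3/2\\5\end{bmatrix},\qquad
\m{v}_x^*=\begin{bmatrix}U_L/4\\0\end{bmatrix},\qquad
\m{D}=\text{diag}\Big(\frac{25}{b_1-1},\frac{3}{b_2-1}\Big).
\]
The matrix $\m{D}$ is positive because $k_L>\delta$. Let $\omega$ have period $6$ and take the values $-\delta/2$, $\delta$, $0$ on $[0,2)$, $[2,3)$, $[3,6)$. On these intervals the forcing in \eqref{eq:fast}, divided by $k_L$, equals $-1,\frac54,-\frac14$ in the first coordinate and $-\frac52,5,0$ in the second. The graphs of $\psi_1/k_L$ and $\psi_2/k_L$ are therefore the polygonal lines through
\begin{align*}
\psi_1/k_L:&\quad(0,0),\ (2,0),\ (3,\tfrac14),\ (\tfrac{16}5,0),\ (6,0),\\
\psi_2/k_L:&\quad(0,0),\ (2,-3),\ (\tfrac52,0),\ (3,2),\ (5,0),\ (6,0).
\end{align*}
Hence $\bar\psi_1=k_L/40$ and $\bar\psi_2=-5k_L/24$. For $j=1,2$,
\[
\chi_j[\m{G}^\top\m{D}\m{\psi}]_j=\frac12(\m{\chi}+\chi_j\m{1})^\top\m{G}^\top\m{D}\m{\psi}
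=\frac{U_LD_{11}}{8U_H}\psi_1+\frac{\chi_j}{2}(25\psi_1+3\psi_2).
\]
The first term is nonnegative. The function $25\psi_1+3\psi_2$ has mean zero and modulus at most $49k_L/4$. Put $R=a_H/a_L$. Using $U_L/U_H=Rk_L/k_H$ and $D_{11}>50\delta/(3k_L)$, we find
\[
2\theta_0\le\frac{49}{4}k_L,\qquad \theta_1>\frac{5R(R-1)\delta}{96k_H}\,k_L .
\]
Since $k_H>\delta_2$, condition (ii) gives $R>16$ and
\[
\frac{R(R-1)\delta}{k_H}>\frac{15}{16}\cdot256\cdot0.99=237.6>235.2=\frac{96}{5}\cdot\frac{49}{4}.
\]
Therefore $\theta_1>2\theta_0$.
\end{proof}

\begin{Remark}
As both gains decrease to the bounds in \eqref{eq:adm}, the two sides of (i) tend to $a_H$ and $a_L$. So for every pair of distinct slopes, however close, there are gains that satisfy the condition of \cite{Vu2021} individually but cannot be mixed.
\end{Remark}

\begin{Remark}
Fix an admissible type $L$, and let $R=a_H/a_L>1$. In the setting of Theorem~\ref{thm:leader}, an admissible type $H$ can be mixed with $L$
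\[
\text{if}\quad k_H>a_H\delta_1+(2R^2-1)\delta_2,\qquad
\text{and only if}\quad k_H>\max\Big\{a_H\delta_1+\delta_2,\ \frac{R^2\delta_2}{256}\Big\}.
\]
This follows from Corollary~\ref{cor:rule} and case (ii). The two bounds differ by a factor of at most $513$ for all values of the parameters. In particular, increasing $k_L$ cannot remove the quadratic dependence on $R$.
\end{Remark}

\section{Numerical examples}
The following values come from the formulas above, and no simulation is involved.

First, let the leaders be at rest, and let $k_i=\gamma\Delta_i>0$ with a common margin $\gamma>1$. Then
\[
\mc{I}_i=\Big(\frac{2a_i^2}{\gamma+1},\frac{2\gamma a_i^2}{\gamma+1}\Big).
\]
The critical ratio between the largest and smallest slope is exactly $\sqrt\gamma$. Gains equal to four times the disturbance bounds thus tolerate every ratio below $2$ on all formations, and no ratio above $2$.

Second, take the simulation data of \cite{Vu2021}: $\m{v}_c=[1,\sin t]^\top$, $a=0.5$, $k=2$, and no disturbances. Here $\delta_1=\delta_2=1$ and $\mc{I}=(0.2,0.3)$. Add followers with slope $1$ and gain $k_H$. They are admissible for $k_H>2$, and their interval has lower endpoint $2/k_H$. Theorem~\ref{thm:suff} guarantees tracking for $k_H>20/3$. For $2<k_H<8/3$, Theorem~\ref{thm:leader}(i) gives a ten-agent formation and a leader motion within the same bounds for which tracking fails.

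\section{Conclusions}
The followers in the law of \cite{Vu2021} need not share a slope, provided that the intervals \eqref{eq:interval} have a common point. For constant leader velocity and positive disturbance bounds, this test is exact over all formations, except possibly when two intervals touch. For maneuvering leaders without disturbances, the required gain grows with the square of the slope ratio, and its exact value remains open. The negative results use specially constructed formations. It would be useful to know how far the test can be relaxed when a bound on the condition number of $\m{B}$ is available.

\appendices
\section{Realization by bearing Laplacians}
In the plane, a bearing Laplacian is the stiffness matrix of a spring network after a quarter turn of all displacements. Networks with a prescribed response are constructed in \cite{Camar2003,Guevara2011} using adjustable spring constants. We need unit weights and small motions of all auxiliary coordinates, so we give a direct construction.

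\begin{Lemma}\label{lem:grid}
Let $\m{A}\in\mb{R}^{N\times N}$, $N\ge2$, be symmetric and positive definite, and let $\iota>0$. There is a formation in $\mb{R}^2$ satisfying Assumption~\ref{as:rigid}, with two leaders and $N^2+2N$ followers at distinct points, of which $N$ are marked, with the following property. If the horizontal coordinates of the marked followers are listed first, then
\[
\m{B}\begin{bmatrix}\m{I}\\ \m{C}\end{bmatrix}=\begin{bmatrix}\eta^2\m{A}\\ \m{0}\end{bmatrix}
\]
for some $\eta>0$ and some matrix $\m{C}$ with $\|\m{C}\|_\infty<\iota$.
\end{Lemma}
\begin{proof}
Fix $M>\max\{N+1,1/\iota\}$. Let $\m{Y}\in\mb{R}^{N\times N}$ and let $\eta>0$ be small. Place the leaders at $(0,0)$ and $(N+1,0)$. For $1\le i,j\le N$, place a follower $(i,j)$ at $(j,\eta Y_{ij})$, a follower $j'$ at $(j,j)$, and a marked follower $j''$ at $(Mj,0)$. Besides the edge between the leaders, use the following edges:
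\begin{itemize}
\item for each $i$, the path from the first leader through $(i,1),\ldots,(i,N)$ to the second leader;
\item the vertical edge between $(i,j)$ and $j'$, for all $i,j$;
\item for each $j$, the triangle formed by the first leader, $j'$ and $j''$.
\end{itemize}
Let $\m{\xi}$ collect the horizontal errors of the marked followers. Write the error of $(i,j)$ as $(x_{ij},\eta y_{ij})$. Let $\m{u}$ collect all coordinates other than $\m{\xi}$ and the $y_{ij}$.

The vertical edges and the triangles contribute to \eqref{eq:form} a nonnegative form $\mc{Q}_0(\m{\xi},\m{u})$ that is independent of $\eta$ and $\m{Y}$. It vanishes exactly when, for each $j$, the error of $j''$ is $(\xi_j,0)$, the error of $j'$ is $(\xi_j/M,\xi_j/M)$, and $x_{ij}=\xi_j/M$ for all $i$. Write these relations as $\m{u}=\m{J}\m{\xi}$, where $\|\m{J}\|_\infty=1/M$.

Substitute $\m{u}=\m{J}\m{\xi}+\eta\tilde{\m{u}}$. The form \eqref{eq:form}, divided by $\eta^2$, becomes
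\begin{align}\label{eq:scaled}
\mc{Q}_0(\m{0},\tilde{\m{u}})+\sum_{i=1}^N\sum_{j=0}^N
\frac{\big(y_{i,j+1}-y_{ij}-m_{ij}(x_{i,j+1}-x_{ij})\big)^2}{1+\eta^2m_{ij}^2}.
\end{align}
Here $m_{ij}=Y_{i,j+1}-Y_{ij}$, and $Y_{ij}$, $x_{ij}$, $y_{ij}$ are zero for $j=0$ and $j=N+1$. The coefficients of \eqref{eq:scaled} are smooth in $(\eta,\m{Y})$, also at $\eta=0$. At $\eta=0$, its restriction to $\m{\xi}=\m{0}$ is positive definite in $(\tilde{\m{u}},\m{y})$. For $\eta$ near zero, it thus has a unique minimizer over $(\tilde{\m{u}},\m{y})$, which is linear in $\m{\xi}$ and smooth in $(\eta,\m{Y})$. Write the minimum as $\m{\xi}^\top\m{S}(\eta,\m{Y})\m{\xi}$.

Let $\m{T}$ be the $N\times N$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. At $\eta=0$, the $N+1$ expressions squared in row $i$ of \eqref{eq:scaled} have sum $-[\m{Y}\m{T}\m{\xi}]_i/M$ and are otherwise free. Therefore
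\[
\m{S}(0,\m{Y})=\frac{\m{T}\m{Y}^\top\m{Y}\m{T}}{M^2(N+1)} .
\]
This equals $\m{A}$ at $\m{Y}_0=M\sqrt{N+1}\,\m{O}\m{A}^{1/2}\m{T}^{-1}$ for any orthogonal $\m{O}$. A generic $\m{O}$ makes the entries in each column of $\m{Y}_0$ distinct. Since $\m{Y}_0$ is invertible, the derivative of $\m{S}(0,\cdot)$ at $\m{Y}_0$ maps onto the symmetric matrices. The implicit function theorem gives $\m{Y}(\eta)\to\m{Y}_0$ with $\m{S}(\eta,\m{Y}(\eta))=\m{A}$.

For small $\eta>0$, all agents are at distinct points, and the Schur complement of $\m{B}$ onto $\m{\xi}$ is $\eta^2\m{A}$. In the original coordinates, write the minimizer as $\m{C}\m{\xi}$. This gives the stated identity, with $\|\m{C}\|_\infty=1/M+O(\eta)<\iota$.

Both the eliminated block and the Schur complement are positive definite, so $\m{B}$ is positive definite. On the two leaders, any infinitesimal bearing-preserving motion agrees with a combination of a translation and a scaling. After subtracting this combination, the motion lies in $\ker\m{B}=\{\m{0}\}$. Hence Assumption~\ref{as:rigid} holds.
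\end{proof}

\end{document}
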